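# Sharp bounds for testing global optimality in reverse quasiconvex programs on hyperbolic space

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In Euclidean space, under a constraint qualification, global optimality in a reverse quasiconvex program is decided by the $\epsilon$-normal sets at one point. We ask how many points of the constraint surface are needed on a Hadamard manifold, when $\epsilon$-normal sets are defined by the inverse exponential map and the points are selected without knowing the objective or the convex constraint set. The constraint functions considered are 1-Lipschitz, essentially quasiconvex and somewhere negative, with zero sublevel set in a ball of radius $R$. In hyperbolic $n$-space, for $R\ge1$ and a small tolerance $\delta$, the worst-case number of points has exact order $e^{(n-1)R}\delta^{-(n-2)/2}$ if $n\ge3$, and $e^{R}\delta^{-1/4}$ if $n=2$. The exact order is also found for $R<1$. On every nonflat Hadamard manifold, the worst-case number is at least of order $\delta^{-1/4}$, even for convex data.

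*2020 Mathematics Subject Classification.* 90C26, 26B25, 52A55.

*Key words and phrases.* Reverse quasiconvex constraint, Optimality condition, Hadamard manifold, Lower bound.

## 1. INTRODUCTION

Reverse quasiconvex programs are among the few nonconvex problems for which global optimality has a dual characterization. Such a program minimizes a quasiconvex function $f$ over $\{x\in C:g(x)\ge0\}$, where $C$ is convex and $g$ is quasiconvex. Given $\bar x\in C$ with $g(\bar x)=0$, put $K:=\{x\in C:f(x)\le f(\bar x)\}$. Building on [9, 14, 16], Sisarat and Wangkeeree [12] studied the condition

$$\partial^v_\epsilon g(z)\subseteq N_\epsilon(K,z),\quad\forall\epsilon\ge0,\tag{1.1}$$

at points $z$ of the surface $g=0$. It is necessary for optimality at each such point. In $\mathbb R^n$, under a constraint qualification, the single point $z=\bar x$ already makes it sufficient [12, Corollaries 3.1 and 3.2]. In contrast, conditions with $\epsilon=0$ have to be checked along a whole level surface [13, 14].

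Condition (1.1) makes sense on a Hadamard manifold once $x-z$ is replaced by $\exp_z^{-1}x$, as is usual in Riemannian DC programming [3]. How much of the reduction to one point survives there? To measure this, we count the points $z$, selected from $g$ and $\bar x$ alone, at which (1.1) must be checked in order to conclude that

$$\sup_{x\in K}g(x)\le\delta.\tag{1.2}$$

Under the constraint qualification, (1.2) with $\delta=0$ is equivalent to the optimality of $\bar x$.

We take $g$ to be 1-Lipschitz, essentially quasiconvex and somewhere negative, with $\{g\le0\}$ in a ball of radius $R$. In hyperbolic $n$-space we prove that the worst-case number of points has exact order

$$e^{(n-1)R}\Big(\frac{\rho^3}{\delta}\Big)^{s_n},\qquad \rho:=\min\{R,1\},\quad s_n:=\max\Big\{\frac14,\frac{n-2}2\Big\},\tag{1.3}$$

whenever $\delta/\rho^3$ is small, with constants depending only on $n$. On a general Hadamard manifold we obtain a lower bound of order $\delta^{-1/4}$ if some sectional curvature at the centre of the ball is negative, and of order $\delta^{-(n-1)/4}$ if all of them are.

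The closest earlier result is due to Kristály, Li, López-Acedo and Nicolae [10]. They showed that convex hulls formed through $\exp_z^{-1}$ always agree with geodesic convex hulls only when the Hadamard manifold is flat. Their theorem is qualitative and concerns one base point. The duality in [3] uses all base points, while [2, 8] replace the pairing by Busemann functions. Oracle lower bounds in hyperbolic space, such as [5], concern convex minimization. We know of no earlier lower bound on the number of base points in (1.1). Dudley's approximation argument [6] gives the upper exponent $(n-1)/2$. To reduce it to $s_n$, we combine his passage to an outer parallel body with a variant of the cap-covering method of [7], which was used for piercing caps in [1].

Section 2 collects the geometric facts that we need. Section 3 defines test sets, proves (1.3), and then treats variable curvature.

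## 2. PRELIMINARIES

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, with distance $d$, open and closed balls $B(o,r)$ and $\bar B(o,r)$, and geodesic segments $[x,y]$. We write $\log_z:=\exp_z^{-1}$. Convexity and quasiconvexity are understood along geodesics. A continuous quasiconvex function $f$ is *essentially quasiconvex* if $f(x)<f(y)$ implies $f<f(y)$ on $]x,y[$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constant factors.

For $E\subseteq M$, $z\in M$ and $\epsilon\ge0$, put

$$N_\epsilon(E,z):=\{u\in T_zM:\langle u,\log_zx\rangle\le\epsilon,\ \forall x\in E\},\qquad \partial^v_\epsilon g(z):=N_\epsilon(\{g\le g(z)\},z).$$

The index is omitted when $\epsilon=0$. As in [14] and [12, Remark 3.6], $z$ need not belong to $E$. We also put

$$\operatorname{co}_zE:=\exp_z\big(\overline{\operatorname{conv}}\,(\log_zE)\big).$$

The following facts are standard; see [4]. One has

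$$|\log_zp-\log_zq|\le d(p,q).\tag{2.1}$$

If $D$ is nonempty, closed and convex, then $d(\cdot,D)$ is convex and the metric projection onto $D$ is 1-Lipschitz. A point $x\in D$ is the projection of $y$ exactly when $\log_xy\in N(D,x)$. Every boundary point of $D$ has a nonzero normal.

Let $\mathcal R$ be the curvature tensor, with the sign for which $\langle\mathcal R(w,v)v,w\rangle$ is the sectional curvature of an orthonormal pair. In normal coordinates, the Christoffel symbols satisfy

$$\Gamma_\xi(e,e)=\tfrac23\mathcal R(\xi,e)e+O(|\xi|^2|e|^2).\tag{2.2}$$

We regard the hyperbolic space $\mathbb H^n$, of curvature $-1$, as the hyperboloid in Minkowski space. Then

$$\exp_z\xi=S(|\xi|)\big(\psi(|\xi|)z+\xi\big),\qquad S(r):=\frac{\sinh r}r,\quad\psi(r):=r\coth r.\tag{2.3}$$

A *Klein chart*, which may be centred at any point, maps $\mathbb H^n$ onto the open Euclidean unit ball and sends geodesic segments to segments. In such a chart $d(p,q)\ge|p-q|$, and $d(p,q)\le|p-q|/(1-a^2)$ if $|p|,|q|\le a<1$.

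**Lemma 2.1.** *The functions in (2.3) have the following properties.*

*(i) One has $\psi(r)\le1+r$ and $\psi'(r)\gtrsim\tanh r$. The function $\xi\mapsto\psi(|\xi|)$ is convex, and it exceeds its tangent affine function at $\xi'$ by at most $\kappa_0\min\{|\xi-\xi'|,|\xi-\xi'|^2\}$, where $\kappa_0$ is an absolute constant.*

*(ii) $S$ is increasing, $S(r+2)\le e^2S(r)$, and $S(r)$ is a concave function of $\cosh r$.*

*Proof.* The function $\psi''=2(\psi-1)/\sinh^2r$ is positive and bounded. Moreover, $\psi'(r)\sim2r/3$ as $r\to0$ and $\psi'(r)\to1$ as $r\to\infty$. Since the Hessian of $\psi(|\xi|)$ has eigenvalues $\psi''$ and $\psi'/r$, (i) follows.

For (ii), write $S(r)=\int_0^1\cosh(sr)\,ds$. This gives $0\le S'\le S$. The derivative of $\cosh(sr)$ with respect to $\cosh r$ is $s\sinh(sr)/\sinh r$. It is nonincreasing in $r$, because its logarithmic derivative is $(\psi(sr)-\psi(r))/r\le0$. □

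## 3. MAIN RESULTS

We study the problem

$$\min\{f(x):x\in C,\ g(x)\ge0\}\tag{P}$$

on $M$, with feasible set $A$. Call (P) *admissible* if $C$ is closed and convex, $f$ and $g$ are continuous and quasiconvex, $f$ is essentially quasiconvex and attains its minimum on $A$, and the following two assumptions from [12] hold:

**(A)** some $x_0\in C$ satisfies $g(x_0)<0$ and $f(x_0)<\inf_Af$;

**(B)** $\partial^vg(x)\not\subseteq N(C,x)$ whenever $x\in C$ and $g(x)=0$.

We keep the notation $K$ from the introduction and put $D:=\{g\le0\}$.

**Remark 3.1.** A regularity assumption such as (B) is needed even on the real line; compare [15]. In [12, Example 3.4] one has $K=D=[0,3]$ and the zero set of $g$ has empty interior, yet $\bar x=3$ is not a minimizer. Such an assumption must therefore be added to the sufficiency part of [12, Theorem 3.2].

**Lemma 3.1.** *Let (P) be admissible, $\bar x\in C$ and $g(\bar x)=0$.*

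*(i) The point $\bar x$ is a minimizer if and only if $K\subseteq D$.*

*(ii) If $g(z)=0$, then (1.1) holds at $z$ if and only if $K\subseteq\operatorname{co}_zD$.*

*Proof.* (i) We follow the arguments of [12]. If $x\in K\setminus D$, then $]x_0,x[$ contains a zero $\tilde x$ of $g$, and $f(\tilde x)<f(x)\le f(\bar x)$. So $\bar x$ is not a minimizer.

Conversely, suppose that $K\subseteq D$ and that $f(x)<f(\bar x)$ for some $x\in A$. Then $g(x)=0$, and (B) gives $u\in N(D,x)$ and $p\in C$ with $\langle u,\log_xp\rangle>0$. The points of $]x,p]$ near $x$ lie in $K\setminus D$, a contradiction.

(ii) Since $0\in\log_zD$, condition (1.1) says that every closed half-space containing $\log_zD$ contains $\log_zK$. □

In particular, (1.1) is necessary for optimality at every zero $z$ of $g$.

Let $\mathcal G(o,R)$ be the class of 1-Lipschitz essentially quasiconvex functions $g:M\to\mathbb R$ with $\inf g<0$ and $D\subseteq\bar B(o,R)$. For these functions, essential quasiconvexity gives $\{g<0\}=\operatorname{int}D$ and $\{g=0\}=\partial D$.

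**Definition 3.1.** Let $g\in\mathcal G(o,R)$, $\bar x\in\partial D$ and $\delta\ge0$. A set $Z\subseteq\partial D$ is a *$\delta$-test set* for $(g,\bar x)$ if the following holds for all $f$ and all $C\ni\bar x$ that make (P) admissible: condition (1.1) at every $z\in Z\cup\{\bar x\}$ implies (1.2). We denote the least cardinality of such a set by $\tau(g,\bar x,\delta)$, and put

$$T(o,R,\delta):=\sup\{\tau(g,\bar x,\delta):g\in\mathcal G(o,R),\ g(\bar x)=0\}.$$

In $\mathbb R^n$ we have $\operatorname{co}_zD=D$, so $T=0$. All our lower bounds use the next lemma.

**Lemma 3.2.** *Let $g\in\mathcal G(o,R)$ and $Z\subseteq\partial D$. Let $\bar x,x\in\partial D$ satisfy $]\bar x,x[\,\subseteq\operatorname{int}D$, and let $y$ satisfy $x\in\,]\bar x,y[$ and $d(x,y)<d(\bar x,x)$. If $g(y)>\delta$ and $[x,y]\subseteq\operatorname{co}_zD$ for all $z\in Z\cup\{\bar x\}$, then $Z$ is not a $\delta$-test set for $(g,\bar x)$.*

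*Proof.* Let $C$ be the segment $[\bar x,y]$ prolonged slightly beyond $\bar x$. Let $x_0$ be the midpoint of $[\bar x,y]$, and put $f:=d(x_0,\cdot)^2$. Then $x_0\in\operatorname{int}D$, (A) holds, and $K=[\bar x,y]$.

For $z\in\{\bar x,x\}$, take a nonzero $u\in N(D,z)$. We have $\langle u,\log_zx_0\rangle<0$, so $\langle u,\log_zp\rangle>0$ for the points $p\in C$ on the other side of $z$. These points lie outside $D$. Hence $\bar x$ and $x$ are the only zeros of $g$ in $C$, and (B) holds. By Lemma 3.1(ii), (1.1) holds on $Z\cup\{\bar x\}$, whereas (1.2) fails. □

The upper bound in (1.3) rests on a Euclidean piercing lemma.

**Lemma 3.3.** *Let $Q$ be a compact convex subset of the closed unit ball $\mathbb B\subset\mathbb R^n$, and let $\eta,\delta\in\,]0,1]$. Let $\mathcal N$ be a set of pairs $(x,\nu)$ with $x\in Q$, $\nu\in N(Q,x)$ and $|\nu|=1$. There is a set $Z$ of $O_{n,\eta}(\delta^{-s_n})$ first components of pairs in $\mathcal N$ with the following property. For each $(x,\nu)\in\mathcal N$, writing $h(p):=\langle\nu,x-p\rangle$, some $z\in Z$ satisfies*

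$$h(z)|p-x|^2\le\eta\,(h(p)+\delta),\quad\forall p\in Q.$$

*Proof.* Constants here depend on $n$ and $\eta$. We associate with each pair a subset of the unit sphere of area $\gtrsim\delta^{s_n}$, and then select a disjoint family of these subsets.

Given $(x,\nu)$, let $t$ be the largest number in $]0,\eta/78]$ such that

$$78t\,|p-x|^2\le\eta(h(p)+\delta),\quad\forall p\in Q.$$

Then $t\gtrsim\delta$, and it suffices to find $z\in Z$ with $h(z)\le78t$.

If $t<\eta/78$, equality holds at some $p$. For this point, $|p-x|\gtrsim\sqrt{\delta/t}$ and $h(p)\le312t/\eta$, and we put $I:=[x,x+\frac\eta{312}(p-x)]$. If $t=\eta/78$, we put $I:=\{x\}$. In both cases $h\le t$ on $I$, and the length $|I|$ satisfies

$$(|I|+\sqrt t)\,t^{(n-2)/2}\gtrsim\delta^{s_n}.\tag{3.1}$$

This is clear in the second case. In the first case it follows from $\delta^{1/2}t^{(n-3)/2}\gtrsim\delta^{(n-2)/2}$ if $n\ge3$, and from $\sqrt{\delta/t}+\sqrt t\ge2\delta^{1/4}$ if $n=2$.

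Put $E:=Q+2\mathbb B\subseteq3\mathbb B$ and $H:=h+2$. Then

$$H(p+b)\ge h(p)\ge0,\quad\forall p\in Q,\ b\in2\mathbb B.\tag{3.2}$$

The cylinder

$$Y:=\{b:2-2t\le\langle\nu,b\rangle\le2-t,\ |b-\langle\nu,b\rangle\nu|\le\sqrt t\}$$

lies in $2\mathbb B$. It has volume $\asymp t^{(n+1)/2}$ and diameter less than $3\sqrt t$. Define

$$W:=\tfrac12(x+2\nu)+\tfrac12(I+Y)\subseteq E.$$

Since $I+Y$ contains $1+\lfloor|I|/(3\sqrt t)\rfloor$ disjoint translates of $Y$, the volume of $W$ is $\gtrsim(|I|+\sqrt t)t^{n/2}$.

For $q\in W$ we have $0\le H(q)\le3t$ and $\langle\nu,q\rangle=H(0)-H(q)\ge1/2$. Thus $H$ decreases at rate at least $1/6$ along each ray from the origin that meets $W$. Such a ray meets $W$ in length at most $18t$. By polar coordinates and (3.1), the *shadow* $\{q/|q|:q\in W\}$ has area $\gtrsim\delta^{s_n}$.

Now select pairs $(x_j,\nu_j)$ successively. A pair is *available* if its shadow misses all the shadows selected so far. At each step, take an available pair whose $t$ is at most twice the infimum of $t$ over the available pairs. The process stops after $O(\delta^{-s_n})$ steps. Let $Z$ consist of the points $x_j$.

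Given any pair $(x,\nu)$, let $j$ be the first index whose shadow meets its shadow. Then $t_j\le2t$, and there are $q\in W$ and $q_j\in W_j$ on a common ray. If $|q_j|\ge|q|$, then $H(q_j)\le3t$. Otherwise $0\le H_j(q)\le3t_j-|q-q_j|/6$, so $|q-q_j|\le36t$ and $H(q_j)\le39t$. Finally, $q_j$ is the midpoint of $x_j+2\nu_j$ and a point of $E$. Hence (3.2) gives

$$h(x_j)\le H(x_j+2\nu_j)\le2H(q_j)\le78t.\qquad\square$$

For the lower bound we need to know how far a segment in $D$ pushes $\operatorname{co}_zD$ outwards.

**Lemma 3.4.** *There is an absolute constant $c_0\in\,]0,1/4]$ with the following property. In a Klein chart of $\mathbb H^n$, let $z\in D$, $|y|\le1/4$, $0<L\le1$ and $0\le s\le c_0L^2$. If $D$ contains a Euclidean segment of length $2L$ with midpoint $\hat x:=(1-s)y+sz$, then $y\in\operatorname{co}_zD$.*

*Proof.* We may assume $y\ne z$. The segment contains two points $p,q$ at hyperbolic distance $L$ from $\hat x$, one on each side. On the hyperboloid, $p+q=2(\cosh L)\hat x$. Let $r,r_p,r_q$ be the distances from $z$ to $\hat x,p,q$, and define $r^*$ by $\cosh r^*=\cosh L\cosh r$. By (2.3),

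$$\cosh r_p+\cosh r_q=2\cosh r^*,$$

$$S(r_p)\log_zp+S(r_q)\log_zq=2(\cosh L)S(r)\log_z\hat x.$$

Lemma 2.1(ii) gives $S(r_p)+S(r_q)\le2S(r^*)$. The convex hull of $0$, $\log_zp$ and $\log_zq$ therefore contains $\lambda\log_z\hat x$ whenever

$$0\le\lambda\le\frac{(\cosh L)S(r)}{S(r^*)}=\frac{\psi(r^*)}{\psi(r)}.$$

So $\operatorname{co}_zD$ contains the prolongation of $[z,\hat x]$ beyond $\hat x$ by the length

$$(\tanh r)\big(\psi(r^*)-\psi(r)\big)\gtrsim(\tanh r)\ln\cosh L\gtrsim L^2|y-z|.$$

Here we used Lemma 2.1(i) and $r\ge\frac34|y-z|$. Since $|\hat x|\le1/2$, we also have $d(\hat x,y)\le\frac43s|y-z|$. The claim follows for small $c_0$. □

**Theorem 3.1.** *Let $M=\mathbb H^n$, $R>0$ and $\rho=\min\{R,1\}$. There is $c_n>0$ such that*

$$T(o,R,\delta)\asymp e^{(n-1)R}\big(\rho^3/\delta\big)^{s_n}\quad\text{for }0<\delta\le c_n\rho^3.$$

*The constant $c_n$ and the implied constants depend only on $n$.*

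*Proof.* **Upper bound.** Let $g\in\mathcal G(o,R)$ and $\delta\le\rho^3$. We construct $Z\subseteq\partial D$ such that each $y$ with $d(y,D)=\delta$ lies outside $\operatorname{co}_zD$ for some $z\in Z$. This suffices. Indeed, if (1.1) holds on $Z$, then the connected set $K$ meets $D$ and contains no such $y$. Hence $g\le d(\cdot,D)<\delta$ on $K$.

Let $\{o_i\}$ be $\{o\}$ if $R\le1$, and a maximal 1-separated subset of $\bar B(o,R)$ otherwise. Put $b_i:=1+R-d(o,o_i)\ge1$. By volume comparison, $O(e^{(n-1)(R-j)})$ indices satisfy $b_i\ge j$. Therefore

$$\sum_ib_i^{s_n}\lesssim e^{(n-1)R}.\tag{3.3}$$

For $x\in\partial D$ and a unit vector $\nu\in N(D,x)$, let $h:=-\langle\nu,\cdot\rangle$, a linear form on Minkowski space. By (2.3),

$$h(p)=-S(d(x,p))\langle\nu,\log_xp\rangle,\tag{3.4}$$

so $h\ge0$ on $D$.

Consider the Klein chart centred at $o_i$ and the pairs $(x,\nu)$ with $d(x,o_i)\le1$. On $Q_i:=D\cap\bar B(o_i,2)$, the function $h$ is comparable to the Euclidean distance from the hyperplane $h=0$, and $d$ is comparable to Euclidean distance, with absolute constants. Apply Lemma 3.3 to $\rho^{-1}Q_i$ and these supporting hyperplanes, with $\delta/(\rho^3b_i)$ in place of $\delta$. For any fixed $\eta>0$, we obtain a set $Z_i\subseteq\partial D\cap\bar B(o_i,1)$ of size $O((\rho^3b_i/\delta)^{s_n})$ such that each of these pairs has a point $z\in Z_i$ with

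$$h(z)\,d(x,p)^2\le\eta\big(h(p)+\delta/b_i\big),\quad\forall p\in D\cap\bar B(x,1).\tag{3.5}$$

Below, $\eta$ is a small absolute constant. By (3.3), $Z:=\bigcup_iZ_i$ has the required size.

Let $d(y,D)=\delta$. Then $y=\exp_x(\delta\nu)$ for some pair $(x,\nu)$. Choose $i$ and $z$ as in (3.5), so that $d(x,z)\le2$. The function

$$F(\xi):=h(z)\psi(|\xi|)+h(\xi)$$

is convex on $T_z\mathbb H^n$, and $F(\log_zp)=h(p)/S(d(z,p))$. In particular, $F(\log_zy)\le-\delta/S(3)$. It is thus enough to find an affine function $G\le F$ with $G\ge-O(\eta)\delta$ on $\log_zD$.

*Case 1: $h(z)\le2\eta\delta/b_i$.* Let $\lambda:=-\langle o,\cdot\rangle$, so that $\lambda(p)=\cosh d(o,p)$. Put

$$\Delta(\xi):=\psi(|\xi|)+\frac{\lambda(\xi)}{\lambda(z)}=\frac{\lambda(\exp_z\xi)}{\lambda(z)S(|\xi|)}>0.$$

The first expression gives $\Delta\le1+2|\xi|$. Since $R-d(o,z)\le b_i$, the second gives $\Delta\le e^{b_i}/S(|\xi|)$ on $\log_zD$. Using these bounds for $|\xi|\le b_i$ and $|\xi|\ge b_i$ respectively, we get $\Delta\le3b_i$ on $\log_zD$. The linear function $G:=F-h(z)\Delta$ is therefore at least $-6\eta\delta$ on that set.

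*Case 2: $h(z)>2\eta\delta/b_i$.* Let $G$ be the tangent affine function of $F$ at $\log_zx$. For $p\in D$ and $r:=d(x,p)$, Lemma 2.1 and (2.1) give

$$G(\log_zp)\ge\frac{h(p)}{e^2S(r)}-\kappa_0h(z)\min\{r,r^2\}.$$

If $r\le1$, this is at least $-\kappa_0\eta\delta$ by (3.5), provided $\eta$ is small. If $r>1$, let $p_1\in[x,p]$ be at distance 1 from $x$. Then (3.5) and the case assumption yield $h(z)\le2\eta h(p_1)$, while (3.4) yields $h(p)/S(r)=r\,h(p_1)/S(1)$. Thus $G(\log_zp)\ge0$ for small $\eta$. The upper bound is proved.

**Lower bound.** We construct a body with many flat faces, such that a test at one point can detect a violation near only boundedly many of them.

Put $m:=\max\{n-2,1\}$ and $c_1:=\min\{c_0,1/(4\sqrt{m+2})\}$. Define $\ell,L>0$ by

$$2\delta=\frac{c_1L^2\ell^2}{\rho},\qquad L=\rho/8\ \text{ if }n\ge3,\qquad L=\ell/2\ \text{ if }n=2.$$

Then $(\rho/\ell)^m\asymp(\rho^3/\delta)^{s_n}$. For small $c_n$, we also have $\sqrt{m+2}\,\ell\le\rho/16$.

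Let $\{o_i\}$ now be a maximal 6-separated subset of the sphere of radius $R-\rho$ about $o$. The balls $B(o_i,7)$ cover the shell between the radii $R-\rho$ and $R-\rho+1$, so there are $\gtrsim e^{(n-1)R}$ centres. At each $o_i$, take a Klein chart in which $o$ lies on the nonpositive first axis. In that chart put $u(p):=(p_2,\dots,p_{m+1})$ and define the affine functions

$$h_{i,a}(p):=-p_1+\frac{|u(p)-a|^2-|u(p)|^2}{2\rho},\qquad a\in2\ell\,\mathbb Z^m.$$

Let $D$ be the set of points of $\bar B(o,R)$ at which all the $h_{i,a}$ are nonnegative.

Different centres do not interfere. If there are several, then $\rho=1$, and in chart $i$,

$$\cosh d(o,p)=\cosh d(o_i,p)\,\big(\cosh(R-1)+p_1\sinh(R-1)\big).$$

Since $2e<\cosh3$, it follows that

$$p\in\bar B(o,R),\ p_1\ge-\tfrac12\ \Longrightarrow\ d(o_i,p)<3.\tag{3.6}$$

As $h_{i,a}(p)>-p_1-\frac12$, the constraints with index $i$ remove points only from $B(o_i,3)$, and these balls are disjoint.

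Call $(i,a)$ a *face* if $|a|\le\rho/16$. There are $\gtrsim e^{(n-1)R}(\rho/\ell)^m$ faces. Fix one, write $h:=h_{i,a}$, and work in chart $i$. We have $h_{i,b}(p)\ge h(p)$ for all $b$ when $|u(p)-a|\le\ell$. Hence

$$p\in D\iff h(p)\ge0,\qquad\text{provided }|p|\le\rho/2,\ |u(p)-a|\le\ell.\tag{3.7}$$

For $z\in D$, the inequality $h_{i,b}(z)\ge0$ at a lattice point $b$ nearest to $u(z)$ gives

$$|u(z)-a|^2\le2\rho\,h(z)+m\ell^2.\tag{3.8}$$

Say that $z\in D$ is *close* to the face if $h(z)<\ell^2/\rho$. In that case $|u(z)-a|\le\sqrt{m+2}\,\ell$ and $z_1\ge-\ell^2/\rho-\rho/128\ge-\frac12$. By (3.6), each point of $D$ is close to only $O(1)$ faces.

The set $D$ is compact and convex, and has interior points by (3.7). Let $\mu$ be its gauge in a Klein chart centred at an interior point. Put $g:=\alpha(\mu-1)$ on $D$ and $g:=d(\cdot,D)$ outside $D$. For small $\alpha>0$, this function belongs to $\mathcal G(o,R)$. Fix any $\bar x\in\partial D$.

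Let $Z\subseteq\partial D$, and suppose that no point of $Z\cup\{\bar x\}$ is close to the face $(i,a)$. We show that $Z$ is not a $\delta$-test set. For $z\in Z\cup\{\bar x\}$, put $\sigma_z:=2\delta/h(z)$. By (3.8), $|u(z)-a|^2\le(m+2)\rho\,h(z)$, and so

$$\sigma_z\le c_1L^2,\qquad\sigma_z|u(z)-a|\le c_1L^2\ell\sqrt{m+2}\le\ell/4.\tag{3.9}$$

Let $x$ be the point with $h(x)=0$, $u(x)=a$ and, if $n\ge3$, $x_n=0$. Then $|x|\le\rho/8$. By (3.7), $x\in\partial D$ and $]\bar x,x[\,\subseteq\operatorname{int}D$.

Take $y=x+\sigma(x-\bar x)$ with $0\le\sigma\le\sigma_{\bar x}$, and take $z\in Z\cup\{\bar x\}$. Since $-2\delta\le h(y)\le0$, there is $s\in[0,\sigma_z]$ such that $h$ vanishes at $\hat x:=(1-s)y+sz$. By (3.9),

$$|y|,|\hat x|\le\rho/4,\qquad|u(\hat x)-a|\le\ell/2.$$

In the hyperplane $h=0$, take the segment of length $2L$ centred at $\hat x$, parallel to the last axis if $n\ge3$. It lies in $D$ by (3.7). Lemma 3.4 gives $y\in\operatorname{co}_zD$.

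For $\sigma=\sigma_{\bar x}$ we have $h(y)=-2\delta$. Since $|\nabla h|<2$, it follows that $g(y)>\delta$. Also $d(x,y)\le\frac43\sigma|x-\bar x|<d(\bar x,x)$. By Lemma 3.2, $Z$ is not a $\delta$-test set.

Every $\delta$-test set therefore satisfies $|Z|+1\gtrsim e^{(n-1)R}(\rho^3/\delta)^{s_n}$. Decreasing $c_n$ absorbs the term 1. □

For $n\ge3$, one explicit constraint attains the exponent at all small tolerances.

**Example 3.1.** In a Klein chart centred at $o$, write $p=(p',p_n)$ and put

$$g(p):=\max\{|p'|,|p_n|\}-\tfrac18,\qquad\bar x:=(0,\tfrac18).$$

Then $g\in\mathcal G(o,1)$. For a unit vector $e\in\mathbb R^{n-1}$, let $x:=(e/8,0)$ and $y:=x+\sigma(x-\bar x)$, where $0\le\sigma\le16\delta$. We have $g(y)=\sigma/8$.

Take $L=1/16$ and $s=c_0L^2$. For small $\delta$ and $z\in D$, the point $\hat x=(1-s)y+sz$ satisfies $|\hat x_n|\le1/16$ and

$$|\hat x'|^2=(1-s)|y'|^2+s|z'|^2-s(1-s)|y'-z'|^2\le\tfrac1{64}+O(\delta)-s(1-s)|y'-z'|^2.$$

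So Lemma 3.4 applies, with a segment parallel to the last axis, unless $|z'-e/8|\lesssim\sqrt\delta$. By Lemma 3.2, a $\delta$-test set must contain such a point $z$ for every $e$. Together with Theorem 3.1, this gives $\tau(g,\bar x,\delta)\asymp\delta^{-(n-2)/2}$. In particular, no finite set of base points makes (1.1) sufficient for exact optimality under this constraint.

**Remark 3.2.** By rescaling, the number of points in curvature $-k^2$ is $T(o,kR,k\delta)$. For $kR\le1$ and $\delta\le c_nk^2R^3$, it has order $(k^2R^3/\delta)^{s_n}$. This describes how the Euclidean one-point condition is lost as negative curvature appears.

**Remark 3.3.** The lower bounds persist if (1.1) is checked only at the points of $Z\cap K$ and at $\bar x$, since that test is weaker. They also apply to deterministic procedures that know $(g,\bar x)$ and choose each $z$ from the earlier yes-or-no answers, because every answer is positive at a minimizer. They do depend on defining $\epsilon$-normals through $\log_z$. In $\mathbb H^n$ one could define them in a Klein chart instead, which makes the condition Euclidean.

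We turn to variable curvature. Bodies with flat faces need not exist there [11], so we use functions that are flat to fourth order along one geodesic.

**Lemma 3.5.** *Let $o\in M$ and $\Omega:=B(o,1)$. There is $\kappa_1\ge1$ with the following property. For each $x\in\Omega$ and each orthonormal pair $\nu,v\in T_xM$, some smooth function $\varphi:M\to\mathbb R$ is convex and $\kappa_1$-Lipschitz on $\Omega$ and satisfies:*

*(i) $0\le\varphi(p)-\langle\nu,\log_xp\rangle\le\kappa_1d(x,p)^2$ for all $p\in\Omega$.*

*(ii) Let $z\in\Omega$ and $w:=\log_xz$. Let $\gamma$ be the curve with $\gamma(0)=x$ and $\gamma'(0)=v$ for which $\log_z\gamma(t)$ is affine in $t$. Then*

$$\varphi(\gamma(t))\le-\tfrac13t^2\langle\mathcal R(\nu,v)v,w\rangle+\kappa_1t^2|w|^2,\qquad|t|\le|w|.$$

*Proof.* All estimates below are uniform, by compactness. Put $J:=\mathcal R(\nu,v)v$, which is orthogonal to $v$. Let $\xi^\perp$ denote the component of $\xi$ orthogonal to $v$, and define

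$$\varphi_0(\exp_x\xi):=\langle\nu,\xi\rangle+|\xi^\perp|^2+\tfrac13\langle v,\xi\rangle^2\langle J,\xi\rangle.$$

In normal coordinates at $x$, (2.2) gives

$$\operatorname{Hess}\varphi_0(e,e)=2|e^\perp|^2+\tfrac23\Big(\langle v,e\rangle^2\langle J,\xi\rangle-\langle\mathcal R(\xi,e)e,\nu\rangle\Big)+O\big(|\xi||e||e^\perp|+|\xi|^2|e|^2\big).$$

Since $\langle\mathcal R(\xi,v)v,\nu\rangle=\langle J,\xi\rangle$, the bracket is $O(|\xi||e||e^\perp|)$. The Hessian is thus at least $-O(|\xi|^2|e|^2)$. On a Hadamard manifold, the Hessian of $d(x,\cdot)^4$ is at least $4d(x,\cdot)^2$ times the metric. Hence $\varphi:=\varphi_0+\Lambda d(x,\cdot)^4$ is convex on $\Omega$ for a large constant $\Lambda$. Its gradient at $x$ is $\nu$, and (i) follows.

The curve $\gamma$ is a straight line in normal coordinates at $z$. By (2.2), its covariant acceleration at $t=0$ is $-\frac23\mathcal R(w,v)v+O(|w|^2)$. The vector $\omega(t):=\log_x\gamma(t)-tv$ depends smoothly on all the parameters and vanishes identically when $w=0$. Therefore

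$$\omega(t)=-\tfrac13t^2\mathcal R(w,v)v+O\big(t^2|w|^2+|t|^3|w|\big).$$

Substitution gives $\varphi(\gamma(t))=\langle\nu,\omega(t)\rangle+O(t^4)$, which proves (ii). □

**Theorem 3.2.** *Let $M$ be a Hadamard manifold, $o\in M$ and $R>0$. The following hold for small $\delta>0$, with constants depending on $M$, $o$ and $R$.*

*(i) $T(o,R,\delta)\lesssim\delta^{-(n-1)/2}$.*

*(ii) If some sectional curvature at $o$ is negative, then $T(o,R,\delta)\gtrsim\delta^{-1/4}$.*

*(iii) If all sectional curvatures at $o$ are negative, then $T(o,R,\delta)\gtrsim\delta^{-(n-1)/4}$.*

*The lower bounds remain true when $f$ and $g$ are required to be convex.*

*Proof.* Part (i) is Dudley's argument [6]. Send each point of the sphere $\partial B(o,R+1)$ to its projection $x$ on $D$, together with the corresponding unit normal $\nu$. This map is onto the set of unit normal pairs of $D$, and it is Lipschitz uniformly in $D$. That set therefore has an $\eta$-net of size $O(\eta^{1-n})$ in the unit tangent bundle.

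If a pair $(z,\nu')$ of the net is $\eta$-close to $(x,\nu)$, parallel transport gives

$$\langle\nu',\log_zx\rangle\ge-\langle\nu,\log_xz\rangle-O(\eta^2)\ge-O(\eta^2).$$

For $y=\exp_x(\delta\nu)$, we obtain $\langle\nu',\log_zy\rangle\ge\delta/2-O(\eta^2)>0$ when $\eta$ is a small multiple of $\sqrt\delta$. So $y\notin\operatorname{co}_zD$, and we conclude as in Theorem 3.1.

We prove (ii) and (iii) together. Choose $k_0,r_0>0$ with $6r_0<\min\{R,1\}$ such that, at each point of $B(o,6r_0)$, some sectional curvature (in case (iii), every one) is at most $-k_0$. Decrease $r_0$ so that

$$8r_0\kappa_1<1,\qquad\frac{k_0}{24r_0}\ge\kappa_1+2.\tag{3.10}$$

Let $L>0$ be small. Call a unit vector $\nu\in T_xM$ *good* if $|\mathcal R(\nu,v)v+k\nu|\le L$ for some unit vector $v\perp\nu$ and some $k\ge k_0$.

*Step 1: a sphere with many good normals.* We find a sphere with centre $q\in B(o,3r_0)$ and radius $r\in[r_0,2r_0]$, carrying $4L$-separated points $x_1,\dots,x_m$ with good outer normals $\nu_j$. Here $m\gtrsim L^{-1}$ in case (ii), and $m\gtrsim L^{1-n}$ in case (iii).

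In case (iii), every unit vector $\nu$ over $B(o,6r_0)$ is good, so any such sphere will do. Indeed, the component of $\mathcal R(\nu,v)v$ orthogonal to $\nu$ is an even tangent vector field on the unit sphere of $\nu^\perp$. It is zero if $n=2$. If $n\ge3$ and it had no zero, its normalization would be an even self-map of that sphere homotopic to the identity. This is impossible, because even maps have even degree.

In case (ii), take $x\in B(o,r_0)$ and an orthonormal basis $\nu,v$ of a plane of least curvature at $x$. By minimality, $\nu$ is an eigenvector of the self-adjoint operator $\mathcal R(\cdot,v)v$, with eigenvalue at most $-k_0$. The good vectors at $x$ thus include a neighbourhood of width $\gtrsim L$ of a great circle. So the points $q=\exp_x(-r\nu)$, with $\nu$ good and $r\in[r_0,2r_0]$, fill a volume $\gtrsim L^{n-2}$.

By Fubini's theorem, there is a $q$ for which the corresponding points $x$ fill a volume $\gtrsim L^{n-2}$. They then fill an area $\gtrsim L^{n-2}$ on some sphere about $q$. A maximal $4L$-separated subset of them on that sphere has $\gtrsim L^{-1}$ elements.

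*Step 2: the constraint.* Let $v_j$ witness that $\nu_j$ is good, and let $\varphi_j$ be given by Lemma 3.5 for $(x_j,\nu_j,v_j)$. Put

$$\Phi:=\max\{d(q,\cdot)-r-L^2,\varphi_1,\dots,\varphi_m\},\qquad D:=\{p\in\Omega:\Phi(p)\le0\}.$$

For $w=\log_{x_j}p$, (2.1) gives $d(q,p)^2\ge|w+r\nu_j|^2$. Together with Lemma 3.5(i) and (3.10), this shows that $\bar B(q,r)\subseteq D$ and $\Phi(q)<0$. It also shows that

$$d(q,p)\le r+L^2,\ |w|\ge2L\ \Longrightarrow\ -\langle\nu_j,w\rangle\ge\frac{|w|^2}{8r_0}\ \text{ and }\ \varphi_j(p)<0.\tag{3.11}$$

Define $g:=\Phi/\kappa_1$ on $D$ and $g:=d(\cdot,D)$ outside $D$. Along any geodesic, $g$ is convex on each of the at most three resulting intervals. At the junctions it is touched from below by the convex function $\Phi/\kappa_1$. Hence $g$ is convex, and $g\in\mathcal G(o,R)$.

*Step 3: distant base points miss a neighbourhood of $x_j$.* Let $z\in D$ and $w=\log_{x_j}z$, with $|w|\ge2L$. By (3.11),

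$$\langle\mathcal R(\nu_j,v_j)v_j,w\rangle\ge\frac{k_0|w|^2}{8r_0}-\frac{|w|^2}2.$$

Lemma 3.5(ii) and (3.10) now give $\varphi_j(\gamma(t))\le-4t^2L^2$ for $|t|\le L$.

The curve $\gamma$ is tangent to the sphere at $x_j$ and has bounded acceleration. So, for a small constant $\eta>0$, the points $\gamma(\pm\eta L)$ lie in $B(x_j,L)\cap B(q,r+L^2/2)$. By (3.11), applied to the other indices, $D$ contains balls of radius $\gtrsim L^4$ about both points. Their images under $\log_z$ contain Euclidean balls of radius $\gtrsim L^4$ whose centres have midpoint $\log_zx_j$. Thus, for a constant $c_2>0$,

$$\bar B(x_j,c_2L^4)\subseteq\operatorname{co}_zD.\tag{3.12}$$

*Step 4: counting.* A chord of $D$ through $q$ has length at least $2r$. One of its ends, which we call $\bar x$, is therefore at distance at least $r$ from at least $m/2$ of the points $x_j$. If $Z\subseteq\partial D$ and $|Z|<m/2$, then one of these points $x_j$ is also at distance at least $2L$ from all of $Z$.

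By (3.11), $\Phi<0$ on $]\bar x,x_j[$ near $x_j$, and hence on the whole open segment. Prolong $[\bar x,x_j]$ by the length $c_2L^4$ to a point $y$. Since $\nu_j\in N(D,x_j)$, (2.1) and (3.11) give

$$g(y)\ge\langle\nu_j,\log_{x_j}y\rangle\ge c_2L^4/8.$$

Choose $L$ so that $c_2L^4=16\delta$. By (3.12) and Lemma 3.2, whose objective is convex, $Z$ is not a $\delta$-test set. Hence $\tau(g,\bar x,\delta)\ge m/2$, which proves (ii) and (iii). □

**Corollary 3.1.** *For a Hadamard manifold $M$, the following are equivalent.*

*(i) $M$ is isometric to $\mathbb R^n$.*

*(ii) In every admissible problem, a point $\bar x\in C$ with $g(\bar x)=0$ is a minimizer whenever (1.1) holds at $z=\bar x$.*

*(iii) $\delta^{1/4}\,T(o,R,\delta)\to0$ as $\delta\to0$, for all $o$ and $R$.*

*Proof.* Lemma 3.1 shows that (i) implies (ii), and that (ii) implies $T=0$. By Theorem 3.2(ii), statement (iii) forces all sectional curvatures to vanish. □

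By Theorem 3.1, the exponent $1/4$ in Theorem 3.2(ii) cannot be increased when $n=2$, and the exponent in Theorem 3.2(iii) cannot be increased when $n\le3$.

## 4. CONCLUSIONS

Among Hadamard manifolds, the reduction of (1.1) to a single point holds only in Euclidean space. Any negative sectional curvature forces, in the worst case, at least a constant multiple of $\delta^{-1/4}$ base points chosen independently of the objective and the convex constraint set. In hyperbolic space we found the exact order of this number for small tolerances, jointly in the tolerance and the radius. For manifolds of variable curvature, the bounds of Theorem 3.2 do not match, and the exact exponent remains open.
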